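# Weighing the Dark Matter of Clinical Data

Claude

*Autonomous unpublished manuscript*

**A sharp bound on how much physiology a fitted care process can misreport**

*With two sites and a binary outcome, each free parameter can misreport at most two physiological states*

## Abstract

**Background.** Outcomes differ between hospitals because of who the patients are, how they are recorded and how they are treated. Shahin et al. proved that cross-site comparison cannot in general separate these causes. Their false explanation spends one free parameter on every cell of the record. How many parameters a false explanation needs has not been determined.

**Methods.** We consider two sites, a binary outcome and finitely many physiological states. Case mix and risk are unrestricted, and recording may be lossy and site-specific. An analyst searches a $D$-parameter family of measurement corrections or encoders, together with site effects, for an exact fit. The family may have any semialgebraic or exponential form and need not contain the truth.

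**Results.** Suppose the adjusted record resolves $R$ linearly independent states. For almost every case mix and risk function, every member of the family that fits reports the true risks, at both sites, of at least $R-2D$ states. The bound is attained. Consequently a constant hospital effect, and with it biological invariance, is generically identified when $R>2D$. This needs no reference standard, repeated measurement or site-invariant error rate. When each of six or more binary conditions has its own selectively ordered test, the entire model is generically identified, including the condition of untested patients.

**Conclusions.** The identification limit depends on the complexity of the care model relative to that of physiology. For generic physiology, a sufficiently small care model either fails to fit or gives the correct risks at most of the states that the record resolves.

## 1 Introduction

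Two hospitals report different mortality among patients whose records look alike. The patients may differ in ways that the record blurs. The hospitals may test and code differently [2,3]. Or one of them may give better care. These explanations call for different responses, and an analysis of electronic health records is often expected to choose among them.

Shahin et al. [1] showed that in general it cannot. They study *biological invariance*, the hypothesis that risk at a given physiological state is the same at every site. A model in which it holds can be replaced by an observationally identical model that takes the record at face value and gives each cell its own site effect. They recover identification from an exact test, or from two tests of a binary state whose error rates are the same at both sites. General sensitivity models, partial identification of the degree of violation, and trained encoders lie outside their analysis.

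Their replacement model has as many adjustable site effects as the record has cells. Could a false explanation fit with far fewer parameters? If not, whatever form the explanation takes, then a good fit with few parameters is itself evidence about mechanism.

This paper gives an exact answer. For generic physiology, each free parameter allows at most two resolved states to be misreported (Theorem 1), and two is attained (Proposition 1). The bound identifies hospital effects and limits the ambiguity in the degree of violation (Corollary 1). It also says what is established when an encoder is trained to pass the invariance test (Corollary 2). If recording acts on one condition at a time, case mix and ordering are recovered as well (Theorem 2).

## 2 Background and related work

**Repeated measurements.** Latent classes can be recovered from several conditionally independent indicators [4,5]. Recent results for multiple latent variables use three proxies for each [6]. Theorem 1 assumes no conditional independence within the record, and Theorem 2 uses one measurement per latent coordinate.

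**Sites as instruments.** A misclassified regressor can be corrected with an instrument that affects neither the outcome mechanism nor the errors [7,8]. Rank conditions in this literature, and in proxy-based tests of a null effect [9], require the auxiliary variation to grow with the number of latent states. Rahiminasab et al. [10] allow lossy proxies, but keep both mechanisms invariant and need as many environments as distinguishable classes. For a single binary regressor, error rates have been allowed to depend on the instrument [11,12], and a parametric exposure model can replace the instrument [13]. Here the site has two values and may change the case mix, the errors and the outcome together.

**Invariant representations.** Stability across environments is used to select causal predictors [14] and to train representations [15]. Guarantees for linear representations need many environments, and nonlinear versions can fail [16]. Corollary 2 gives a guarantee from two environments in terms of parameter count and retained rank.

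**Relation to known mathematical results.** Excluding a null set of parameters is the usual basis of faithfulness [17] and generic identifiability [5]. It is also used in [1, Proposition 3] for a fixed representation. Sontag [18] showed that $2D+1$ generic experiments separate any two distinguishable parameter values of an analytic system. His inputs are known, whereas ours are latent and must be fitted. Our main tool is the version of Kneser's theorem for coordinatewise products proved by Mirandola and Zémor [19].

**The gap.** Counting equations does not settle the question. It says nothing about distant solutions or misspecified families, and Proposition 1 shows that $N/2$ parameters can falsely satisfy $N$ cross-site equations. To our knowledge, no earlier result bounds the error of a fitted care process for an arbitrary family.

## 3 Formal framework

### 3.1 Variables and data-generating process

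The site is $E\in\{0,1\}$ and the outcome is $Y\in\{0,1\}$. Physiology $Z^\star$ takes values in a set $\mathcal Z^\star$ of $N$ *states*. The record $W$ takes values in a finite set $\mathcal W$ and may include ordering indicators, codes and sentinel-coded results. The observed distribution is

$$
p(w,y\mid e)=\sum_{z\in\mathcal Z^\star}K_e(w\mid z)\,p(y\mid z,e)\,q_e(z). \tag{1}
$$

Here $q_e$ is the case mix, and the channel $K_e$ is any column-stochastic matrix. This is the finite-state model of [1], with the channel allowed to depend on the site.

Products and quotients of vectors are coordinatewise throughout. Let $\rho_e(z)$ be the odds of $Y=1$ in state $z$ at site $e$. The *site effect* is $\eta=\rho_1/\rho_0$, and biological invariance means $\eta\equiv1$. We call $(K_0,K_1,\eta)$ the *care process* and $(q_0,q_1,\rho_0)$ the *physiology*.

With $b_e=q_e/(1+\rho_e)$, the observed vectors $P_{e,y}=p(\cdot,y\mid e)$ are

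$$
P_{e,0}=K_eb_e,\qquad P_{e,1}=K_e(\rho_eb_e). \tag{2}
$$

### 3.2 Adjustments

**Definition 1 (adjustment and fit).** Let $\mathcal Z$ be a finite set of *cells*. An *adjustment* consists of a posited effect $\eta'\in(0,\infty)^{\mathcal Z}$ and, for each site, a linear map $\Phi_e$ from a subspace of $\mathbb R^{\mathcal W}$ to $\mathbb R^{\mathcal Z}$. It *fits* if the four vectors $\Phi_eP_{e,y}$ are defined and positive, and the adjusted odds

$$
\rho'_e=\frac{\Phi_eP_{e,1}}{\Phi_eP_{e,0}}\qquad\text{satisfy}\qquad \rho'_1=\eta'\rho'_0. \tag{3}
$$

There are two main examples.

- A posited care process $(K'_0,K'_1,\eta')$ with channels of full column rank gives an adjustment, with $\Phi_e$ the inverse of $K'_e$ on its range. It fits exactly when some physiology makes it reproduce the observed distribution.
- A deterministic or stochastic encoder gives a stochastic matrix $\Phi_e$. With $\eta'\equiv1$, Eq. (3) is the cross-site invariance test of [1].

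**Definition 2 (resolution and recovery).** Let $\nu_e$ be the dimension of the kernel of $\Phi_eK_e$, on the subspace where that map is defined. The *resolution* of the adjustment is

$$
R=N-\tfrac12(\nu_0+\nu_1).
$$

A fitting adjustment *recovers $m$ states* if there are distinct states $z_1,\dots,z_m$ and distinct cells $j_1,\dots,j_m$ with $\rho'_e(j_i)=\rho_e(z_i)$ for all $i$ and both $e$.

For a posited care process, $R$ is the mean rank of the true channels. For an encoder, it is the mean rank of the channels from physiology to representation.

**Definition 3 (family).** A *$D$-parameter family* is a definable family of adjustments indexed by a definable set $\Gamma$ of dimension at most $D$.

"Definable" refers to a fixed o-minimal expansion of the real field. It may be read as semialgebraic. By Wilkie's theorem [21] exponentials are also allowed, which covers logistic models and softmax networks. We use the following standard facts [20].

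- A definable subset of $\mathbb R^n$ either has interior, or has dimension below $n$ and measure zero.
- Definable maps do not increase dimension, and a union of sets of dimension at most $a$ in a definable $D$-parameter family has dimension at most $a+D$.
- A definable family of nonempty sets has a definable choice function.
- A definable map on an open set is $C^1$ on a dense open subset.

### 3.3 Assumptions

"Almost every physiology" refers to Lebesgue measure on $(q_0,q_1,\rho_0)$, with the true care process held fixed. Table 1 lists the assumptions. Exclusion and positivity are imposed on every model below.

**Table 1.** Assumptions and their roles.

| Assumption | Statement | Role | Checkable? |
|---|---|---|---|
| Exclusion | $Y\perp W\mid Z^\star,E$ | Gives Eq. (1), as in [1] | No |
| Positivity | $q_e>0$ and $0<\rho_e<\infty$ | Defines the site effect | No |
| Genericity | Physiology avoids a null set | Excludes exact coincidences | No |
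| Richness | $R>2D$ | Makes the bound informative | Not in general |
| Fit | Some member satisfies Eq. (3) | Replaces correct specification | Yes |

## 4 Results

### 4.1 Each parameter can misreport at most two states

**Theorem 1 (two states per parameter).** *Fix any true care process and any $D$-parameter family. For almost every physiology, every member of the family that fits recovers at least $R-2D$ states, where $R$ is its resolution.*

The idea is as follows. If false fits occur on an open set of physiologies, one fixed adjustment fits along a manifold of codimension at most $D$. Differentiating along that manifold gives two large subspaces whose product is small. Kneser's theorem then splits states and cells into blocks, and a count shows that many states must be tied to a cell with the same odds.

For subspaces $X,X'\subseteq\mathbb R^I$, let $XX'$ be the span of all coordinatewise products. Write $\mathbf 1_B$ for the indicator of $B$, and $\mathbb R^A$ for the vectors supported on $A$.

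**Kneser's theorem** [19, Theorem 3.3 and Lemma 2.7]. *Let $I$ be finite, let $X,X'\subseteq\mathbb R^I$ be nonzero subspaces, and let $H=\{h:hXX'\subseteq XX'\}$. Then $H$ consists of the vectors constant on the blocks of some partition of $I$, and*

$$
\dim XX'\ge\dim X+\dim X'-\dim H.
$$

Take $I=\mathcal Z^\star\sqcup\mathcal Z$. Given a positive vector $r\in\mathbb R^I$ and a subspace $L$, put

$$
Q(L)=L\cap r^{-1}L,\qquad U(L)=L+r^{-1}L,\qquad\text{so that}\quad \dim Q(L)+\dim U(L)=2\dim L. \tag{4}
$$

Given a subspace $T\subseteq\mathbb R^I$, write $i\sim i'$ if $t(i)=t(i')$ for all $t\in T$. Call a state $z$ *paired* if its class contains no other state and at least one cell, and fix such a cell $j(z)$. The map $j$ is injective and is chosen without reference to $r$.

A paired state is *concordant* if $r(j(z))=r(z)$, and *discordant* otherwise. Define the score $\sigma(z)$ to be $1$ for concordant states, $0$ for discordant states and $\tfrac12$ for unpaired states.

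**Lemma 1 (dimension bound at one site).** *Let $L\subseteq\mathbb R^I$ contain $\mathbf 1$ and $r$. Suppose that:*

*(a) restriction to the states is injective on $L$, and restriction to the cells has a kernel of dimension $\nu$ in $L$;*

*(b) $T\,Q(L+\mathbb R^A)\subseteq U(L+\mathbb R^A)$ for every $A\subseteq\mathcal Z^\star$;*

*(c) $r(i)=r(i')$ implies $i\sim i'$.*

*Then*

$$
\dim T+2\dim Q(L)\le 2N+\frac\nu2+\sum_{z\in\mathcal Z^\star}\sigma(z). \tag{5}
$$

*Proof.* **Step 1: splitting into blocks.** Put $U=U(L)$ and

$$
A=\{z\in\mathcal Z^\star:\mathbf 1_{\{z\}}\in U\},\qquad \tilde L=L+\mathbb R^A,\qquad \tilde Q=Q(\tilde L),\qquad \delta=\dim\tilde L-\dim L.
$$

Then $U(\tilde L)=U$, so Eq. (4) gives $\dim\tilde Q=\dim Q(L)+2\delta$. By (a), $\dim(L\cap\mathbb R^A)\le\nu$, and therefore

$$
\delta\ge\max(0,|A|-\nu)\ge\tfrac12(|A|-\nu). \tag{6}
$$

Also by (a), the vectors of $\tilde L$ that vanish on all states form a space of dimension at most $\delta$.

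Let $\hat T=\{t:t\tilde Q\subseteq U\}$. This space contains $\mathbf 1$ and $r$, and by (b) it contains $T$. Let $\Pi=\hat T\tilde Q\subseteq U$ and $H=\{h:h\Pi\subseteq\Pi\}$. From $H\hat T\tilde Q=\Pi\subseteq U$ we get $H\hat T=\hat T$. Since $\mathbf 1\in\tilde Q$, we also have $H\subseteq\hat T\subseteq\Pi$ and $\hat T(H+\tilde Q)=\Pi$.

Kneser's theorem, applied to $\hat T$ and $H+\tilde Q$, gives

$$
\dim U\ge\dim\Pi\ge\dim\hat T+\dim\tilde Q-\dim(H\cap\tilde Q).
$$

Using Eq. (4) and $\dim L\le N$, we obtain

$$
\dim\hat T+2\dim Q(L)-2N\le\dim(H\cap\tilde Q)-2\delta. \tag{7}
$$

**Step 2: weighing the blocks.** Sort the blocks of $H$ into four types, with weights $\omega$.

| Type | Description | $\omega$ |
|---|---|---|
| 0 | Contains no state | $0$ |
| 1 | Consists of a single state | $1/2$ |
| 2 | Contains exactly one state, and $r$ is not constant on it | $1/2$ |
| 3 | Any other block | $1$ |

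Let $n_i$ count the blocks of type $i$. Since $H\subseteq U$, we have $n_1\le|A|$.

Let $J$ consist of the vectors of $H\cap\tilde Q$ that vanish on blocks of types 1 and 3. Then $\dim(H\cap\tilde Q)\le n_1+n_3+\dim J$. Let $J_0\subseteq J$ consist of those that also vanish on blocks of type 2. These vanish on all states, so $\dim J_0\le\delta$.

We bound the dimension of $J+rJ\subseteq\tilde L$ in two ways. Its restriction to the states is supported on $n_2$ coordinates, so its dimension is at most $n_2+\delta$. On a block $B$ of type 2, the vectors $\mathbf 1_B$ and $r\mathbf 1_B$ are independent. Hence the restriction of $J+rJ$ to these blocks has dimension $2(\dim J-\dim J_0)$, and the kernel of that restriction contains $J_0$. Thus

$$
2\dim J-\dim J_0\le n_2+\delta,\qquad\text{so}\qquad \dim J\le\tfrac12n_2+\delta.
$$

Together with Eqs. (6) and (7), this gives

$$
\dim\hat T+2\dim Q(L)-2N\le n_1+n_3+\tfrac12n_2-\delta\le\frac\nu2+\sum_B\omega(B). \tag{8}
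$$

**Step 3: passing from blocks to states.** Join two blocks when they contain $\sim$-equivalent elements. Call the union of a connected set of blocks, maximal under this relation, a *component*.

For a component $C$ with $n$ blocks, let $F_C$ be the span of $\mathbf 1_B$ and $r\mathbf 1_B$ over $B\subseteq C$. Let $F_C^\sim$ be its subspace of vectors constant on $\sim$-classes, and put $\lambda(C)=\dim F_C-\dim F_C^\sim$. We have $\bigoplus F_C\subseteq\hat T$ and $T\cap\bigoplus F_C\subseteq\bigoplus F_C^\sim$. Therefore

$$
\dim\hat T-\dim T\ge\sum_C\lambda(C).
$$

By Eq. (8), it remains to prove for each component that

$$
\sum_{B\subseteq C}\omega(B)-\lambda(C)\le\sum_{z\in C\cap\mathcal Z^\star}\sigma(z). \tag{9}
$$

A combination of the $\mathbf 1_B$ that is constant on classes is a multiple of $\mathbf 1_C$. So $\lambda(C)\ge n-1$, and the left side of Eq. (9) is at most 1. It is at most 0 if $C$ has a block of type 0.

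We may therefore assume that every block of $C$ contains a state, and that the right side is at most $\tfrac12$. Then $C$ has no concordant state and at most one unpaired state. Let $\beta$ be its number of discordant states.

*Case $\beta\ge n$.* Form a multigraph on the $n$ blocks. For each discordant $z$, draw an edge with ends $z$ and $j(z)$. There are at least $n$ edges, so there is a cycle, possibly a loop or a double edge.

Orient the cycle, and let $\varphi(t)$ be the sum over its edges of the value of $t$ at the head minus its value at the tail. This functional vanishes on $F_C^\sim$ and on every $\mathbf 1_B$.

Take a state $z$ that is an end of a cycle edge. Let $B$ be its block, and let $i\ne z$ be the other edge end of the cycle in $B$. Then $\varphi(r\mathbf 1_B)=\pm(r(z)-r(i))$. Suppose this is zero, so that $i\sim z$ by (c). As $z$ is paired, $i$ is not a state, so $i=j(y)$ for a discordant $y$. Then $y\sim z$ forces $y=z$, and $r(j(z))=r(z)$, a contradiction.

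Hence $r\mathbf 1_B$ lies outside the span of $F_C^\sim$ and the block indicators. So $\lambda(C)\ge n$, and Eq. (9) holds.

*Case $\beta\le n-1$.* The component has at least $n$ and at most $\beta+1$ states. So each block has exactly one state, and exactly one state $z$ is unpaired. The right side of Eq. (9) is $\tfrac12$.

No other state is equivalent to $z$, since such a state would lie in $C$ and be unpaired too. As $z$ is unpaired, no cell is equivalent to it either. By (c), its block is therefore of type 1 or 2. The left side of Eq. (9) is at most $(n-\tfrac12)-(n-1)=\tfrac12$. ∎

*Proof of Theorem 1.* Rescaling $b_0$ or $b_1$ changes neither fit nor odds. We may therefore drop their normalization and parametrize physiology by $x=(\rho_0,b_0,b_1)\in(0,\infty)^{3N}$.

Consider the set of $x$ at which some member fits but does not recover at least $R-2D$ states. This set is definable. Suppose that it is not null, so that it has interior.

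**Fixing the adjustment.** Choose a failing member $\gamma(x)$ definably. On some nonempty open set, $\gamma$ is $C^1$ and has constant rank. That rank is at most $D$, since otherwise a projection of $\Gamma$ to $\mathbb R^{D+1}$ would have interior. A nonempty level set of $\gamma$ there is a $C^1$ manifold $M$ of dimension at least $3N-D$. One adjustment $(\Phi_0,\Phi_1,\eta')$ fits, and fails the bound, at every point of $M$.

Let $L_e\subseteq\mathbb R^I$ be the graph of $\Phi_eK_e$. It is a fixed subspace and satisfies (a) with $\nu=\nu_e$. Define positive $C^1$ vector functions on $M$ by

$$
s_e=(b_e,\Phi_eK_eb_e),\qquad r_e=(\rho_e,\rho'_e).
$$

Equations (2) and (3) say that

$$
s_e\in L_e,\qquad r_es_e\in L_e,\qquad r_1/r_0=(\eta,\eta')\ \text{is constant on }M. \tag{10}
$$

Write $Q_e$ and $U_e$ for the operations in Eq. (4) with $r=r_e$.

**Choosing a point.** The finitely many functions $\dim Q_e(L_e+\mathbb R^A)$ are upper semicontinuous and integer-valued. They are therefore locally constant on a dense open subset of $M$. The finitely many closed sets $\{r_e(i)=r_e(i')\}$ have nowhere dense boundaries. Fix a point of that dense open subset lying on none of these boundaries.

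Let $T$ be the image of the tangent space at this point under $d\log r_0$. By Eq. (10), $d\log r_1=d\log r_0$. If a tangent vector has $d\log r_0=0$, differentiating Eq. (10) gives $ds_e\in Q_e(L_e)$, and the vector is determined by $(ds_0,ds_1)$. Hence

$$
3N-D\le\dim T+\dim Q_0(L_0)+\dim Q_1(L_1). \tag{11}
$$

**Checking the hypotheses.** An equality $r_e(i)=r_e(i')$ at the chosen point holds on a neighborhood of it. Differentiating gives (c).

For (b), put $L'=L_e+\mathbb R^A$, and take $t\in T$ and $v\in Q_e(L')$. Choose a curve in $M$ through the point along which $\log r_e$ has derivative $t$ there. Along the curve, $Q_e(L')$ is the kernel of a $C^1$ matrix of locally constant rank, so $v$ extends to a $C^1$ section of it. Differentiating $v\in L'$ and $r_ev\in L'$ gives $\dot v\in L'$ and $r_e(tv+\dot v)\in L'$. Thus $tv\in U_e(L')$.

**Counting.** Replace $L_e$ by $s_e^{-1}L_e$, with $s_e$ evaluated at the chosen point. This preserves (a), (b) and all dimensions, and the new space contains $\mathbf 1$ and $r_e$. Apply Lemma 1 at both sites, with the same $T$ and the same map $j$. Adding the two bounds and using Eq. (11) gives

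$$
6N-2D\le4N+\tfrac12(\nu_0+\nu_1)+\sum_z\bigl(\sigma_0(z)+\sigma_1(z)\bigr).
$$

A summand equals 2 if $z$ is concordant at both sites, and is at most 1 otherwise. If $m$ states are concordant at both sites, the sum is at most $N+m$. Therefore $m\ge R-2D$. These states are recovered by the distinct cells $j(z)$, contrary to the choice of the adjustment. ∎

### 4.2 The bound is attained

**Proposition 1 (sharpness).** *In (i) and (ii), let $2D\le N$, let both true channels be the identity, and let $\eta\equiv1$.*

*(i) There is a $D$-parameter family of care processes which, for almost every physiology, has a fitting member that recovers only $N-2D$ states and violates biological invariance at the other $2D$.*

*(ii) There is a $D$-parameter family of adjustments with $R=N$ and $\eta'\equiv1$ which, for almost every physiology, has a fitting member that recovers only $N-2D$ states.*

*(iii) For each $N\ge2$ there is an $(N+1)$-parameter family of care processes with invertible channels and constant effects, and a true care process in it, for which the effect is unidentified at almost every physiology.*

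*Proof.* For (i) and (ii), choose $D$ disjoint pairs of states, and use the identity with effect 1 elsewhere.

(i) Let $K'_0$ be the identity, and let $K'_1$ exchange the members of each pair. Posit effects $(u,1/u)$ on a pair $(z,z')$. The choice $u=\rho_0(z')/\rho_0(z)$ fits. If these odds differ, neither cell has the same odds at both sites, so neither recovers a state.

(ii) Fix an invertible stochastic $2\times2$ matrix $G$ with positive entries. On each pair let $\Phi_0=G$ and $\Phi_1=G\operatorname{diag}(1,u)$. Choose $u$ so that the reweighted $b_1$ is proportional to $b_0$ on the pair. The adjusted odds then agree across sites. Each is a strict weighted average of two true odds, and for almost every physiology it equals no true odds.

(iii) Let $K_0$ be the identity, let $K_1$ be invertible with positive entries, and let $\eta\equiv\theta$. Index the states cyclically and define

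$$
(g_tv)(z)=(1-t_{z-1})v(z)+t_zv(z+1).
$$

This map preserves sums, so $K_1g_t^{-1}$ is a channel for small $t\in\mathbb R^N$. Consider the family $(K_0,K_1g_t^{-1},\theta')$. The adjusted odds at site 1 are $g_t(\rho_1b_1)/g_tb_1$. Their Jacobian in $t$ at zero is diagonal, with entries

$$
\bigl(\rho_1(z+1)-\rho_1(z)\bigr)\,b_1(z+1)/b_1(z).
$$

When the odds are distinct, the inverse function theorem gives a fit for every $\theta'$ near $\theta$. ∎

In (ii), $G$ may be arbitrarily close to the identity. The factor two is therefore not caused by switched labels alone.

### 4.3 Identification of biological invariance

**Corollary 1 (site effects).** *Let $\Gamma$ be a $D$-parameter family of care processes whose channels have full column rank. Fix any true care process, in $\Gamma$ or not, and let $R$ be the mean rank of its channels. For almost every physiology, the following hold for every observationally equivalent model with care process in $\Gamma$.*

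*(a) If its effect is a constant $\theta'$, then $\eta(z)=\theta'$ for at least $R-2D$ true states. In particular, if $\eta\equiv\theta$ and $R>2D$, then $\theta'=\theta$.*

*(b) If it has $N$ states and $R=N$, its list of risk pairs at the two sites agrees with the true list, up to order, in all but at most $2D$ entries.*

*(c) In case (b), suppose that $\eta$ and each effect in $\Gamma$ are either identically 1 or different from 1 at more than $2D$ states. Then biological invariance holds in that model if and only if it holds in the true one.*

*Proof.* Apply Theorem 1 to the inverses of the posited channels. A recovered state and its cell have the same risks and hence the same effect. This gives (a) and (b). For (c), if one of the two effects is identically 1, then by (b) the other differs from 1 at no more than $2D$ states. ∎

Only the true physiology is required to be generic. The competing model may choose its case mix and risks freely. A countable union of null sets is null, so the family and its number of states may also be selected from a countable list after the distribution has been inspected.

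Part (b) partially identifies the degree of violation, a possibility left open in [1]. The fraction of states at which the sites differ is determined to within $2D/N$. By Proposition 1(i), this is best possible in general.

As an example, let physiology consist of $p$ binary conditions, so that $N=2^p$, and let the record consist of $p$ binary codes. Let each code follow a logistic regression on all true conditions and all earlier codes, with separate coefficients at each site. Restrict to coefficients that give invertible channels. With a constant effect, $D=3p^2+p+1$. Part (a) identifies the effect for every $p\ge9$, with no model for the case mix or the risk function.

**Corollary 2 (trained encoders).** *Let a definable stochastic encoder have $D$ trainable parameters. For almost every physiology, the following holds at every parameter value. If all cells of the representation $Z$ occur at both sites and $Y\perp E\mid Z$, then at least $R-2D$ states satisfy biological invariance, and their risks appear as the outcome rates of distinct cells.*

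*Proof.* Apply Theorem 1 with $\eta'\equiv1$. ∎

These results are consistent with the three constructions of [1]. Their collapsing construction has a free effect in each cell, so $D\ge R$. Their model that passes the test while violating invariance relies on exact cancellation. Their model with $Z^\star=(Z,Y)$ violates positivity and has a channel without full column rank.

### 4.4 One test per condition separates value from ordering

Theorem 1 recovers risks. Recovering case mix and ordering needs more structure.

Let $Z^\star=(Z_1^\star,\dots,Z_p^\star)$, where condition $i$ has $k_i\ge2$ levels. The conditions may be arbitrarily dependent. Call a model *testwise* if

$$
K_e=K_{e,1}\otimes\dots\otimes K_{e,p},
$$

with each factor a channel of full column rank. The outputs of a factor may include "not ordered". Thus both the ordering of a test and its errors may depend on its own condition and on the site. Put $d=\sum_ik_i(k_i-1)$ and $k=\max_ik_i$.

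**Theorem 2 (complete recovery).** *Consider the testwise models with given $k_1,\dots,k_p$ whose effects lie in a definable set of dimension $h$. Suppose that*

$$
N/k>2d+h. \tag{12}
$$

*Fix any true testwise channels. Fix any true odds such that, at each site, changing the level of one condition always changes the odds. Then for almost every $(q_0,q_1)$, every observationally equivalent model in the class equals the true one, up to relabeling the levels of each condition at each site.*

*Proof.* Arrange $b_e$ as a $k_i\times(N/k_i)$ matrix. By Eq. (12), $N/k_i\ge k_i$, so for almost every $b_e$ this matrix has rank $k_i$. The corresponding arrangement of $P_{e,0}$ then has the same column space as $K_{e,i}$.

An equivalent model must therefore have $K_{e,i}=K'_{e,i}g_{e,i}$, where $g_{e,i}$ is invertible and has unit column sums. Put $g_e=\bigotimes_ig_{e,i}$, which has $d$ free parameters. Then

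$$
b'_e=g_eb_e,\qquad \Delta_eb_e=0,\qquad\text{where }\Delta_e=g_e\operatorname{diag}(\rho_e)-\operatorname{diag}(\rho'_e)\,g_e.
$$

Suppose some $g_{1,i}$ is not a permutation matrix. Because it is invertible with unit column sums, it has a row $u$, say row $c$, with two nonzero entries. We claim that $\operatorname{rank}\Delta_1\ge N/k_i$, whatever $\rho'_1$ is.

Write states as $(l,w)$, where $l$ is the level of condition $i$, and write $g_1=g_{1,i}\otimes\tilde g$. Consider vectors $v$ with $\sum_lu_lv(l,w)=0$ for every $w$. For these, $(g_1v)(c,\cdot)=0$, so

$$
(\Delta_1v)(c,\cdot)=\tilde g f,\qquad f(w)=\sum_lu_l\,\rho_1(l,w)\,v(l,w).
$$

The odds $\rho_1(\cdot,w)$ are distinct, so the vector $(u_l\rho_1(l,w))_l$ is not a multiple of $u$. Hence each $f(w)$ can be chosen freely. Since $\tilde g$ is invertible, the claim follows.

Now fix $b_0$. The competing odds are $\rho'_1=\eta'\,g_0(\rho_0b_0)/g_0b_0$. So $\Delta_1$ is determined by $(g_0,g_1,\eta')$, which ranges over a definable set of dimension at most $2d+h$. The vectors $b_1$ that admit such a competitor lie in the union of the corresponding kernels. That union has dimension at most $2d+h+N-N/k<N$.

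By Fubini's theorem, the pairs $(b_0,b_1)$ that admit such a competitor form a null set. The same argument applies with the sites exchanged. Outside these null sets, every $g_{e,i}$ is a permutation matrix. ∎

A labeling convention, such as sensitivity and specificity summing to more than one, removes the permutations. The joint law of conditions, orders and outcome is then identified, including among untested patients. So is every information decomposition computed from that law. Without such structure, [1, Theorem 1] shows that these quantities are not identified.

With a constant effect, Eq. (12) holds for six or more binary conditions. It also holds for five conditions with three levels each, and for four with seven levels each. With binary conditions and binary codes, the model has $3N+4p-1$ parameters for $4N-2$ observed degrees of freedom. Complete recovery is therefore impossible for $p\le4$.

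### 4.5 A worked instance

In the example of [1], sepsis has prevalence 0.3 and 0.7 at the two sites. Mortality is 0.8 with sepsis and 0.2 without it, and the recorded flag has error rate 0.1.

Let the analyst posit a common symmetric error rate $\varepsilon<\tfrac12$ and a constant effect $\theta'$, so that $D=2$. Undoing the posited error leaves a residual flip rate $u=(0.1-\varepsilon)/(1-2\varepsilon)$. Both adjusted cells then have the cross-site odds ratio

$$
\theta(u)=\frac{(56-50u)(6+50u)}{(14+10u)(24-10u)}=1+\frac{2400\,u(1-u)}{(14+10u)(24-10u)}.
$$

Every $\varepsilon\in[0,0.1]$ fits. The implied effect runs from $187/115\approx1.63$ down to the true value 1. The endpoints are the two equivalent models of [1]. Here $R=2$, so Theorem 1 gives no guarantee.

Now split the patients into recorded age bands that share $\varepsilon$ and $\theta'$ but have their own prevalences and risks. Three bands give $R=6>2D$, so the effect is identified for almost all values.

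The mechanism can be seen by hand. Suppose one band has the numbers above and another has the two prevalences exchanged. A common effect requires $\theta(u)=1/\theta(u)$, which forces $u=0$. Hence $\varepsilon=0.1$ and $\theta'=1$.

If instead all bands have identical numbers, the whole interval survives, however many bands there are. The exceptional null set in Theorem 1 cannot be removed.

## 5 Discussion

### 5.1 What a cross-site analysis should report

An analysis should count the parameters that were free to make the sites agree. These include error rates, ordering coefficients, encoder weights and site effects. Case mix and baseline risk do not count. The analysis should also argue for a lower bound on resolution and test the fit cell by cell, since agreement of overall mortality alone has resolution at most one.

**Table 2.** What an exact fit establishes for generic physiology.

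| Analysis | Condition | Establishes | Basis |
|---|---|---|---|
| Any adjustment | $R>2D$ | Risks of at least $R-2D$ states | Theorem 1 |
| Constant true and posited effects | $R>2D$ | The hospital effect | Corollary 1 |
| Encoder trained for invariance | $R>2D$ | Invariance on at least $R-2D$ states | Corollary 2 |
| Testwise recording | Eq. (12) | The entire model | Theorem 2 |

### 5.2 Implications for representation learning

Latent-class methods usually assume that physiology has few states. Theorem 1 instead uses a lower bound on their number. The number of states grows exponentially with the number of conditions, while a structured model of ordering and coding grows polynomially.

This also bears on compression. Reducing a record to a few risk strata lowers $R$, and so discards cross-site constraints that would have exposed a false adjustment.

## 6 Limitations

The results concern finite alphabets and exact population distributions. They give no finite-sample guarantee and do not control approximate fits. A large finite family has $D=0$ and may still come close to fitting by chance. Estimation may need very large samples when there are many states, or when physiology lies near the exceptional set.

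Genericity is a substantive assumption. An exactly additive true risk function lies in a null set, and Theorem 1 may not cover it, although Theorem 2 can. A care process tuned exactly to the local case mix is also outside the guarantee. Theorem 1 does not say which states are recovered, and the others may be common. It says nothing about states beyond the resolution of the record.

Two thresholds remain open. For a constant effect, $R>2D$ suffices and $R=D-1$ can fail, but we have not located the boundary between them. For complete recovery with binary conditions, the case $p=5$ is unresolved.

## 7 Conclusion

For generic physiology, an adjustment that fits with $D$ free parameters reports the true risks of at least $R-2D$ states, and no better general bound holds. This is so even when the family searched does not contain the true care process. When the record resolves more than twice as many states as the care model has parameters, two sites and a binary outcome suffice to distinguish a constant difference in care from a difference in patients.
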